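\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\def\R{\mathbb{R}}
\def\E{\mathcal{E}}
\def\Dlin{\Delta^*_{\mathrm{lin}}}

\begin{document}

\title{A Square-Root Law for the Boundary Output Feedback Stabilization of Reaction-Diffusion PDEs with Uncertain Measurement Delay}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study how accurately the delay of a boundary measurement must be known in order to stabilize an unstable 1-D reaction-diffusion PDE. The plant is known and is controlled at one end. Its Dirichlet or Neumann trace at the other end is received with an unknown, time-varying, possibly discontinuous delay in $[h,h+\Delta]$. For a given plant with dominant eigenvalue $\mu_1>0$, the largest $\Delta$ that a causal controller can tolerate is of exact order $e^{-\mu_1h/2}$. For linear controllers, even time-varying and infinite-dimensional ones, it is of exact order $e^{-\mu_1h}$. Nonlinear feedback therefore doubles, as $\Delta\to0$, the delay that can be compensated. The optimal order is attained by a controller that creates peaks in the output and reads only their heights. When $h\le1/H$, where $H$ is the sum of the unstable eigenvalues, both margins equal $1/H$ up to absolute constants. The square-root law for long delays extends to every minimal single-input single-output finite-dimensional plant with a pole in the open right half-plane.
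\end{abstract}

\noindent\textbf{Keywords:} Reaction-diffusion PDEs, output feedback, uncertain measurement delay, fundamental limitations, nonlinear control.

\section{Introduction}

Predictor feedback compensates a delay of any length, provided that this length is known \citep{artstein}. For reaction-diffusion PDEs, this was established for input delays by \citet{krstic}. Building on the finite-dimensional observers of \citet{kf20}, \citet{lp} established it for a delayed Dirichlet or Neumann boundary measurement. In practice the age of a measurement is known only up to an error, which may change abruptly because of sampling, buffering or clock offsets. One would like to know how large this error may be before stabilization becomes impossible.

Most available answers are sufficient conditions for a particular linear controller. They rest on small-gain arguments \citep{kl,kk} or on matrix inequalities \citep{lps,kf21}. Unknown time-varying measurement delays for parabolic PDEs were recently treated in this way by \citet{lfw}, and large ones were handled for the single integrator by \citet{zfw}. Fewer limitations are known that apply to a whole class of controllers. For an unknown constant delay and a plant with an unstable pole, time-invariant linear controllers have a bounded margin \citep{mm}, whereas time-varying linear controllers do not \citep{md}. The work closest to ours is that of \citet{okano}; see also \citet{wakaiki} for constant offsets. For a sampled scalar plant with a time-varying clock offset, they obtain a tight bound beyond which no causal controller is stabilizing. They also show that the limitation disappears when the full state of a plant with two distinct poles is measured. To our knowledge, the optimal dependence of the margin on a long nominal delay has not been determined, nor has a bound for all causal controllers been obtained for a PDE observed through one trace.

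We consider the class of plants of \citet{lp}, with a measurement delay that is an arbitrary Borel function with values in $[h,h+\Delta]$, $h>0$. Let $\Delta^*(h)$ be the supremum of the widths $\Delta$ for which some causal controller achieves exponential stability, uniformly in the delay. Let $\Dlin(h)$ be the same quantity for linear controllers. If $\mu_1>\dots>\mu_N$ are the positive eigenvalues, $N\ge1$, we set
\begin{equation}\label{eq:F}
H=\sum_{n=1}^N\mu_n,\qquad F(t)=\sum_{n=1}^N\gamma_ne^{\mu_nt},\qquad \gamma_n=2\mu_n\prod_{m\le N,\,m\ne n}\frac{\mu_n+\mu_m}{\mu_n-\mu_m}.
\end{equation}
Theorems~\ref{thm1} and~\ref{thm2} state that
\[
\Delta^*(h)\approx\frac1{\sqrt{HF(h)}},\qquad \Dlin(h)\approx\frac1{F(h)},
\]
up to absolute constants and fixed powers of $\kappa=\min(N,1+Hh)$. For a given plant, the two margins are thus of exact orders $e^{-\mu_1h/2}$ and $e^{-\mu_1h}$. In particular, every linear design is suboptimal by a factor that grows exponentially with $h$. For $h\le1/H$, both margins are of order $1/H$, uniformly over all plants. The number $H$ is the entropy rate that governs data-rate theorems \citep{ne,khojasteh}, although no quantization is present here.

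The square root has a simple origin. A timing error $\Delta$ changes a sample of the output by $O(\Delta)$, but it changes the observed height of a smooth peak only by $O(\Delta^2)$. Either error is amplified by about $e^{\mu_1h}$ before it can be corrected. Our controller creates peaks with the flatness parametrization of \citet{lmr} and \citet{mrr}, and processes their heights in the spirit of set-membership estimation \citep{mv}. To show that no controller does better, we draw the initial condition at random and let the delay disclose it as slowly as possible. The rate of disclosure is bounded through a fractional moment, a device familiar from \citet{am}. The bound for linear controllers follows from a separate convexity argument. Uniformity in the spectrum rests on an inequality and a contour estimate of \citet{newman}.

Section~\ref{sec:setting} describes the problem. Sections~\ref{sec:nl} and~\ref{sec:lin} treat arbitrary and linear controllers, respectively. Section~\ref{sec:ex} works out examples, Section~\ref{sec:ext} covers finite-dimensional plants, and Section~\ref{sec:concl} concludes.

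\section{Definitions and problem setting}\label{sec:setting}

\subsection{Definitions and properties}

\subsubsection{Notation}

The letters $c,C$ denote positive absolute constants. The letter $M$ denotes positive constants that may depend on the plant, $h$, $\Delta$ and the controller, but not on the initial condition or on the delay function. All may change from line to line. A function $\eta$ is called \emph{Gevrey} if on each compact interval $|\eta^{(j)}|\le R^{j+1}(j!)^{3/2}$ for some $R$ and all $j\ge0$. Gevrey functions form an algebra that contains the exponentials and nonzero compactly supported functions. We write $\mathcal{L}$ for the Laplace transform.

\subsubsection{Properties of the Sturm-Liouville operator}

Fix $\theta_1,\theta_2\in[0,\pi/2]$, a positive function $p\in C^2([0,1])$, and $\tilde q\in C^0([0,1])$. Let $\mathcal{A}v=(pv')'-\tilde qv$ on the domain of those $v\in H^2(0,1)$ that satisfy
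\[
\mathcal{B}_0v:=\cos\theta_1\,v(0)-\sin\theta_1\,v'(0)=0,\qquad \mathcal{B}_1v:=\cos\theta_2\,v(1)+\sin\theta_2\,v'(1)=0 .
\]
This operator is self-adjoint. Its eigenvalues $\mu_1>\mu_2>\cdots$ are simple, $-\mu_n$ grows like $n^2$, and its unit eigenfunctions $\phi_n$ form a basis of $L^2(0,1)$. We assume throughout that $\mu_1>0$.

The measured trace is either $\mathcal{C}v=v(0)$, with $\theta_1\ne0$, or $\mathcal{C}v=v'(0)$, with $\theta_1\ne\pi/2$. In both cases $\mathcal{B}_0v$ and $\mathcal{C}v$ determine the Cauchy data of $v$ at $0$. Hence $\mathcal{C}\phi_n\ne0$.

\subsection{Problem setting and spectral reduction}

\subsubsection{Problem setting}

The plant is
\begin{equation}\label{eq:pde}
z_t=(pz_x)_x-\tilde qz,\qquad \mathcal{B}_0z(t)=0,\qquad \mathcal{B}_1z(t)=u(t),\qquad z(0)=z_0\in D(\mathcal{A}).
\end{equation}
We put $Y(t)=\mathcal{C}z(t)$ for $t\ge0$ and $Y(t)=0$ for $t<0$. Given $h,\Delta>0$, the measurement is
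\begin{equation}\label{eq:y}
y(t)=Y(t-\tau(t)),
\end{equation}
where $\tau:[0,\infty)\to[h,h+\Delta]$ is an unknown Borel function.

For a locally bounded Borel input, the solution is $z=\sum z_n\phi_n$ with $\dot z_n=\mu_nz_n+\beta_nu$, where $\beta_n=p(1)\{\sin\theta_2\,\phi_n(1)-\cos\theta_2\,\phi_n'(1)\}=O(n)$. It belongs to $C^0([0,\infty);L^2)$. The trace $Y$ is continuous on $[0,\infty)$, and
\begin{equation}\label{eq:trace}
|Y(t)|\le M\max_{t-1\le s\le t}\|z(s)\|_{L^2},\qquad t\ge1 .
\end{equation}
This is local parabolic regularity. If $a(x)$ is a smooth cutoff equal to $1$ near $0$ and to $0$ near $1$, then $az$ satisfies homogeneous boundary conditions with the source $(pa')'z-2(pa'z)_x$. Smoothing by the analytic semigroup bounds $az$ in $H^s$ for $s<1$. A second cutoff then gives a bound in $H^{7/4}\subset C^1$ near $x=0$.

A \emph{controller} is any map $\mathcal{K}:y\mapsto u$ between locally bounded Borel functions on $[0,\infty)$ that is causal: for every $t$, the restriction of $u$ to $[0,t)$ depends only on that of $y$. It is \emph{linear} if this map is linear. No continuity or time invariance is required. Since $h>0$, the closed loop has a unique solution, obtained by steps of length $h$. The controller is \emph{$(h,\Delta)$-stabilizing} if there are $M,\delta>0$ such that
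\begin{equation}\label{eq:stab}
\|z(t)\|_{L^2}\le Me^{-\delta t}\|z_0\|_{L^2}
\end{equation}
for all $t\ge0$, all $z_0\in D(\mathcal{A})$ and all $\tau$. The margin $\Delta^*(h)$ is the supremum of the $\Delta$ for which such a controller exists. The margin $\Dlin(h)$ is defined likewise with linear controllers.

\subsubsection{Spectral reduction}

Let $N$ be the number of positive eigenvalues, let $H$ and $F$ be given by \eqref{eq:F}, and let $\kappa=\min(N,1+Hh)$. The coefficients $\gamma_n$ are the residues in
\[
\frac1{B(s)}=1+\sum_{n=1}^N\frac{\gamma_n}{s-\mu_n},\qquad B(s)=\prod_{n=1}^N\frac{s-\mu_n}{s+\mu_n}.
\]
A change of time unit preserves the class of plants and the numbers $Hh$, $H\Delta$ and $F(h)/H$. \emph{In Sections~\ref{sec:nl} and~\ref{sec:lin}, except in the statements of the two theorems, we therefore take $H=1$.} We use the spaces and norms
\[
\E=\operatorname{span}\{e^{\mu_nt}:\mu_n\ge0\},\qquad \E_+=\operatorname{span}\{e^{\mu_nt}:\mu_n>0\},\qquad \|g\|_T=\sup_{t\le T}|g(t)| .
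\]

We next recall the flatness parametrization \citep{lmr,mrr}. Let $\psi_0$ solve $(p\psi_0')'-\tilde q\psi_0=0$ with $\mathcal{B}_0\psi_0=0$ and $\mathcal{C}\psi_0=1$. Let $\psi_{j+1}$ solve $(p\psi_{j+1}')'-\tilde q\psi_{j+1}=\psi_j$ with zero Cauchy data at $0$. The kernel of this Cauchy problem at $(x,x')$ is $O(x-x')$, so iteration gives $\|\psi_j\|_{H^2}\le M^{j+1}/(2j)!$. For a Gevrey function $\eta$, we may thus define
\[
Z[\eta](t)=\sum_{j\ge0}\eta^{(j)}(t)\psi_j,\qquad U[\eta](t)=\mathcal{B}_1Z[\eta](t).
\]
Termwise differentiation shows that $Z[\eta]$ solves the PDE with input $U[\eta]$ and trace $\eta$. Moreover $Z[e^{\mu_nt}]=e^{\mu_nt}\phi_n/\mathcal{C}\phi_n$, so $U$ vanishes on $\E$.

For any input, the trace splits for $t\ge0$ as
\[
Y=f+\zeta+\eta .
\]
Here $\eta$ is the response to $u$ from the zero state, and $f\in\E$ is the free response of the modes with $\mu_n\ge0$. The term $\zeta$ is the trace of the free evolution $z_s$ of the remaining modes. There is $\delta_0>0$ such that $z_s$ decays at the rate $\delta_0$ in $L^2$ and in $H^1$ norm and, for each fixed $t_*>0$,
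\begin{equation}\label{eq:zeta}
|\zeta(t)|+|\dot\zeta(t)|\le Me^{-\delta_0t}\|z_0\|_{L^2},\qquad t\ge t_* .
\end{equation}
If $\eta$ is Gevrey and vanishes near $t=0$, then the input $u=U[\eta]$ has forced response $\eta$, and
\begin{equation}\label{eq:state}
z=z_s+Z[f+\eta].
\end{equation}

\section{Case of arbitrary causal controllers}\label{sec:nl}

\subsection{Control strategy}

Let $\ell=1/50$ and $I_k=[k\ell,(k+1)\ell]$, and assume $\Delta\le\ell/2$. Lemma~\ref{lem} provides an integer $L$ and a number $\Gamma\in[1,C\kappa^3F(h)]$ such that, for all $g\in\E$, all integers $k$ and all $T$,
\begin{align}
\|g\|_{k\ell}&\le2\max_{k-L\le j<k}\ \min_{I_j}|g|,\label{eq:sampling}\\
\|g\|_{T+h+1}&\le\Gamma\|g\|_T.\label{eq:extrap}
\end{align}

The controller retains from the measurement only the peak values
\[
m_k=\sup\{y(t):k\ell+h+\Delta\le t\le(k+1)\ell+h\}.
\]
For a continuous function $v$, define
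\[
P_k(v)=\max_{I_k}v,\qquad Q_k(v)=\max_{[s,s+\Delta]\subset I_k}\ \min_{[s,s+\Delta]}v .
\]
Both functionals are monotone and commute with the addition of constants, so they are $1$-Lipschitz for the uniform norm on $I_k$. In the definition of $m_k$, the windows $[t-h-\Delta,t-h]$ run exactly through the subintervals of $I_k$ of length $\Delta$. Whatever the delay is, we therefore have
\begin{equation}\label{eq:peak}
Q_k(Y)\le m_k\le P_k(Y).
\end{equation}

At time $k\ell$ the controller computes an estimate $\hat f_k\in\E$ of $f$ and a number $\rho_k\ge0$, as specified below. Fix once and for all two Gevrey functions $\chi,d:\R\to[0,1]$. The function $\chi$ equals $0$ before $\ell/4$ and $1$ after $3\ell/4$. The function $d$ is supported in $[\ell/4,3\ell/4]$ and has maximum $1$. With $\chi_k=\chi(\cdot-k\ell)$ and $d_k=d(\cdot-k\ell)$, the input on $I_k$ is
\begin{equation}\label{eq:control}
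u=U[\eta],\qquad \eta=-(1-\chi_k)\hat f_{k-1}-\chi_k\hat f_k+5\Gamma(\rho_{k-1}+\rho_k)d_k .
\end{equation}
The first two terms cancel the estimated unstable response, and the third creates a peak.

Let $n_h=\lceil h/\ell\rceil+1$, so that $m_j$ is available at time $k\ell$ whenever $j\le k-n_h$. For $k<n_h+L$, set $\hat f_k=0$ and $\rho_k=0$. For $k\ge n_h+L$, let $\mathcal{I}_k=\{k-n_h-L+1,\dots,k-n_h\}$ and
\begin{equation}\label{eq:cost}
J_k(g)=\max_{j\in\mathcal{I}_k}\max\{P_j(g+\eta)-m_j,\ m_j-Q_j(g+\eta)\},\qquad \rho_k=J_k(\hat f_k)=\min_{g\in\E}J_k(g),
\end{equation}
where ties are broken by any fixed rule. The cost $J_k$ is continuous, and it is nonnegative because $P_j\ge Q_j$. Each $I_j$, $j\in\mathcal{I}_k$, contains a point where $|g+\eta-m_j|\le J_k(g)$, namely a maximizer of $g+\eta$. By \eqref{eq:sampling}, $J_k$ is coercive, so the minimum exists. The resulting function $\eta$ is Gevrey and vanishes near $t=0$, and the map $y\mapsto u$ is causal.

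\begin{remark}
Since $U$ vanishes on $\E$, the input depends on the estimates only through the increments $\hat f_k-\hat f_{k-1}$. The same is true of \eqref{eq:cost}, written in the unknown $g-\hat f_{k-1}$. The controller thus needs to store only a fixed finite number of increments, values $\rho_j$ and peak values.
\end{remark}

\subsection{Stability analysis}

\begin{proposition}\label{prop:suff}
There is an absolute constant $c_0>0$ such that the controller \eqref{eq:control}--\eqref{eq:cost} is $(h,\Delta)$-stabilizing whenever $\Delta^2\Gamma\le c_0$. The estimate \eqref{eq:stab} then also holds with $H^1$ norms on both sides.
\end{proposition}

\begin{proof}
We take $c_0\le\ell^2/4$, so that $\Delta\le\ell/2$. With $\epsilon_j=\max_{I_j}|\zeta|$, \eqref{eq:peak} gives
\begin{equation}\label{eq:peak2}
Q_j(f+\eta)-\epsilon_j\le m_j\le P_j(f+\eta)+\epsilon_j .
\end{equation}
Let $g_k=f-\hat f_k$ and $T_k=(k-n_h+1)\ell$.

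\emph{Step 1: $\rho_k$ bounds the estimation error.} Let $k\ge n_h+L$ and $j\in\mathcal{I}_k$. If $g_k>\rho_k+\epsilon_j$ on all of $I_j$, then \eqref{eq:peak2} gives $m_j>Q_j(\hat f_k+\eta)+\rho_k$. If $g_k<-\rho_k-\epsilon_j$ on all of $I_j$, it gives $m_j<P_j(\hat f_k+\eta)-\rho_k$. Both contradict \eqref{eq:cost}. By continuity, $\min_{I_j}|g_k|\le\rho_k+\epsilon_j$, and \eqref{eq:sampling} yields
\begin{equation}\label{eq:err}
\|g_k\|_{T_k}\le2\rho_k+\sigma_k
\end{equation}
with $\sigma_k=2\max_{j\in\mathcal{I}_k}\epsilon_j$. For $-1\le k<n_h+L$, the same inequality holds with $\sigma_k=\|f\|_{T_k}$. All indices in $\mathcal{I}_k$ are positive, so \eqref{eq:zeta} gives $\sigma_k\le Me^{-\delta_0k\ell}\|z_0\|_{L^2}$ for all $k\ge-1$.

\emph{Step 2: the peaks are read to second order.} On $I_j$ we have
\begin{equation}\label{eq:block}
f+\eta=(1-\chi_j)g_{j-1}+\chi_jg_j+5\Gamma\bar\rho\,d_j,\qquad \bar\rho=\rho_{j-1}+\rho_j .
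\end{equation}
For $i=j-1,j$, use \eqref{eq:err} to choose a multiple $\tilde g_i$ of $g_i$ with $\|\tilde g_i\|_{T_i}\le2\rho_i$ and $\|g_i-\tilde g_i\|_{T_i}\le\sigma_i$. Let $v$ be the right-hand side of \eqref{eq:block} with $\tilde g_i$ in place of $g_i$. Since $(j+1)\ell\le T_i+h+1$, we obtain from \eqref{eq:extrap} and Lemma~\ref{lem}(i) that, on $I_j$,
\[
|v-5\Gamma\bar\rho\,d_j|\le2\Gamma\bar\rho,\qquad |v''|\le C\Gamma\bar\rho,\qquad |f+\eta-v|\le\Gamma(\sigma_{j-1}+\sigma_j).
\]
The maximum of $v$ on $I_j$ is at least $3\Gamma\bar\rho$, while $v\le2\Gamma\bar\rho$ outside the middle half of $I_j$. So this maximum is attained at a point $t^*$ of the middle half, where $v'(t^*)=0$. (If $\bar\rho=0$, then $v=0$.) Taylor's formula on $[t^*-\Delta/2,t^*+\Delta/2]\subset I_j$ gives $P_j(v)-Q_j(v)\le\Delta^2\max_{I_j}|v''|/8$. Hence, for an absolute constant $C_1$,
\begin{equation}\label{eq:second}
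(P_j-Q_j)(f+\eta)\le C_1\Delta^2\Gamma(\rho_{j-1}+\rho_j)+2\Gamma(\sigma_{j-1}+\sigma_j).
\end{equation}

\emph{Step 3: contraction.} By minimality and \eqref{eq:peak2},
\[
\rho_k\le J_k(f)\le\max_{j\in\mathcal{I}_k}\{(P_j-Q_j)(f+\eta)+\epsilon_j\}.
\]
If $c_0\le1/(4C_1)$, it follows from \eqref{eq:second} that
\[
\rho_k\le\frac12\max_{k-n_h-L\le j<k}\rho_j+Me^{-\delta_0k\ell}\|z_0\|_{L^2}.
\]
Choose $\delta\in(0,\delta_0]$ with $e^{\delta(n_h+L)\ell}\le3/2$. By induction, $\rho_k\le4Me^{-\delta k\ell}\|z_0\|_{L^2}$. By \eqref{eq:err}, $\|g_k\|_{T_k}$ obeys a bound of the same form. After translation to $I_0$, the functions \eqref{eq:block} lie in one finite-dimensional space of Gevrey functions, on which $Z$ is bounded. Therefore $\|Z[f+\eta](t)\|_{H^2}\le Me^{-\delta t}\|z_0\|_{L^2}$, and both claims follow from \eqref{eq:state}.
\end{proof}

\begin{remark}
If a noise bounded by $\bar\epsilon$ is added to \eqref{eq:y}, then \eqref{eq:peak2} holds with $\epsilon_j+\bar\epsilon$ in place of $\epsilon_j$. The same proof gives \eqref{eq:stab} with the additional term $M\bar\epsilon$. The controller needs no bound on the noise or on the initial condition.
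\end{remark}

\subsection{An obstruction for all controllers}

Both impossibility results use a function $\Phi\in\E_+$ that is small in the past and steep after one delay:
\begin{equation}\label{eq:test}
|\Phi(t)|\le(1+|t|)^{-5}\quad(t\le0),\qquad \Phi'(t)\ge G>0\quad(h-2\le t\le h).
\end{equation}

\begin{proposition}\label{prop:nec}
Let $h\ge3$ and $\Delta\le1$, and assume that \eqref{eq:test} holds with $\Delta^2G\ge2^{16}$. For every controller, there are arbitrarily small initial conditions, each with a delay in $[h,h+\Delta]$, for which $\|z(t)\|_{L^2}$ is unbounded.
\end{proposition}

\begin{proof}
\emph{Step 1: initial conditions and delays.} Let $n=\lfloor h\rfloor-1$, $\varepsilon>0$ and $a_i=\varepsilon(1+|i|)$. Equip $\Omega=\prod_{i\ge-n}[0,a_i)$ with the product of the uniform probabilities. For $\xi\in\Omega$, set
\[
f_\xi=\sum_{i\ge-n}\xi_i\Phi(\cdot-i).
\]
The translates of $\Phi$ tend to zero exponentially in $\E_+$, so the series converges. The initial condition $z_0=Z[f_\xi](0)$ has size $O(\varepsilon)$ and free response $f_\xi$.

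Let $\nu=\lceil2/\Delta\rceil\le3/\Delta$, and call $S_j=[j/\nu,(j+1)/\nu]$, $j\ge0$, a \emph{cell}. We use measurements of the form
\begin{equation}\label{eq:hold}
y=0\ \text{ on }\Big[0,h+\frac1\nu\Big),\qquad y=v_j\ \text{ on }\Big[h+\frac{j+1}\nu,h+\frac{j+2}\nu\Big).
\end{equation}
Let $Y$ be the trace produced by $z_0$ and $u=\mathcal{K}y$. Suppose that each $v_j$ lies between the values of $Y$ at the two ends of $S_j$. Then $v_j=Y(s_j)$ for some $s_j\in S_j$. Thus \eqref{eq:y} holds with $\tau=h+\Delta$ on the first interval and $\tau(t)=t-s_j\in[h,h+2/\nu]$ on the others, and we have a closed-loop trajectory. It remains to choose the values $v_j$.

\emph{Step 2: the inductive scheme.} A \emph{box} is a product of half-open dyadic subintervals of the factors $[0,a_i)$, all but finitely many of which are the whole factor. Conditionally on a box, the coordinates $\xi_i$ are independent and uniform. Set $\Pi_k=\{\Omega\}$ for $k<0$. For $k\ge0$ we construct a countable partition $\Pi_k$ of $\Omega$ into boxes, up to a null set, which refines $\Pi_{k-1}$. Each of its boxes carries values $v_j$ for the cells in $[0,k+1]$, extending those of its parent.

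The values carried by a box of $\Pi_{k-n-1}$ determine $y$ on $[0,h+k-n+1/\nu)$. This interval contains $[0,k+1]$ because $h\ge n+1$. By causality, the forced response $\eta$ on $[0,k+1]$ is the same for all $\xi$ in that box. Hence $Y_\xi=f_\xi+\eta$ is defined on $[k,k+1]$ before stage $k$, and it is measurable in $\xi$. Put
\[
R_k(\xi)=\min_{S_j\subset[k,k+1]}\big|Y_\xi((j+1)/\nu)-Y_\xi(j/\nu)\big| .
\]

Let $W\in\Pi_{k-n-1}$, and let $\lambda$ be its side length in the coordinate $k-n$. On $W$, each of the $\nu$ increments above is an affine function of $\xi_{k-n}$. Its slope is at least $G/\nu$, because $[n,n+1]\subset[h-2,h]$. Therefore
\[
\mathbb{P}(R_k<x\mid W)\le\frac{2\nu^2x}{G\lambda}\le\frac{18x}{\Delta^2G\lambda},\qquad x>0 .
\]
In particular $R_k>0$ almost surely. A bound $\mathbb{P}(R<x)\le bx$ for all $x>0$ implies $\mathbb{E}R^{-1/2}\le2\sqrt b$. Hence
\begin{equation}\label{eq:moment}
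\mathbb{E}\big[R_k^{-1/2}\mid W\big]\le\Big(\frac{72}{\Delta^2G}\Big)^{1/2}\lambda^{-1/2}.
\end{equation}

\emph{Step 3: construction of $\Pi_k$.} Let $w_i=(i-k)^3/4$ for $i>k$. For $-n\le i\le k$, choose $w_i>0$ so small that $\sum_{i\le k}w_i\max_{[k,k+1]}|\Phi(\cdot-i)|\le1/2$. For $r\in2^{\mathbb{Z}}$, let $\mathcal{D}_r$ be the partition of $\Omega$ obtained by halving the $i$-th factor until its pieces have length at most $rw_i$, for every $i$. These partitions are finite and nested, and they are trivial for large $r$. By \eqref{eq:test}, any two points $\xi,\xi'$ of one box of $\mathcal{D}_r$ satisfy
\begin{equation}\label{eq:close}
\max_{[k,k+1]}|f_\xi-f_{\xi'}|\le\frac r2+\frac r4\sum_{i>k}(i-k)^{-2}\le r .
\end{equation}

Fix $V\in\Pi_{k-1}$, and consider the nonempty sets $V\cap D$ with $D\in\bigcup_r\mathcal{D}_r$. Call such a set \emph{good} if, for each cell $S_j\subset[k,k+1]$, a single number $v_j$ lies between $Y_{\xi'}(j/\nu)$ and $Y_{\xi'}((j+1)/\nu)$ for all $\xi'\in V\cap D$.

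Let $\xi\in V$ with $R_k(\xi)>0$. Choose $r\in2^{\mathbb{Z}}$ with $R_k(\xi)/4<r\le R_k(\xi)/2$, and let $D\in\mathcal{D}_r$ contain $\xi$. Then $V\cap D$ is good. Indeed, $\eta$ on $[k,k+1]$ does not vary over $V$, so by \eqref{eq:close} we may take for $v_j$ the midpoint of the two end values of $Y_\xi$.

Any two of the sets $V\cap D$ are nested or disjoint, so the maximal good sets partition $V$ up to a null set. As $V$ varies, they form $\Pi_k$, and we attach to each of them one admissible choice of the new values $v_j$. For almost every $\xi$, these values define a closed-loop trajectory by Step~1.

The box of $\Pi_k$ that contains $\xi$ contains the set $V\cap D$ just found. In a coordinate $i>k$, the side of $D$ is at least $\min(a_i,rw_i/2)$. By induction on $k$, the side of the box of $\Pi_k$ containing $\xi$, in a coordinate $i>k$, is therefore at least
\begin{equation}\label{eq:side}
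\min\Big\{a_i,\ \min_{0\le j\le k}\frac{(i-j)^3R_j(\xi)}{32}\Big\}.
\end{equation}

\emph{Step 4: the increments are unbounded.} Let $x_k=\mathbb{E}R_k^{-1/2}$. Apply \eqref{eq:side} at stage $k-n-1$ with $i=k-n$, insert it in \eqref{eq:moment}, and bound the resulting maximum by a sum:
\[
x_k\le\Big(\frac{72}{\Delta^2G}\Big)^{1/2}a_{k-n}^{-1/2}+\frac{48}{\Delta\sqrt G}\sum_{0\le j<k-n}(k-n-j)^{-3/2}x_j .
\]
We have $\Delta\sqrt G\ge256$ and $\sum_{i\ge1}i^{-3/2}<8/3$, so the coefficients of the $x_j$ add up to less than $1/2$. The first term tends to zero. Hence $(x_k)$ is bounded and $\limsup x_k\le\frac12\limsup x_k$, which gives $x_k\to0$. By Fatou's lemma, $\sup_kR_k(\xi)=\infty$ for almost every $\xi$. For such $\xi$ the trace is unbounded, and so is the state by \eqref{eq:trace}.
\end{proof}

\begin{remark}
The delays in this proof describe an ordinary sampled sensor. One exact sample is taken at an unknown instant of each period. The samples arrive periodically and in order, and each is held until the next one arrives.
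\end{remark}

\subsection{Main result}

\begin{theorem}\label{thm1}
There are absolute constants $c,C>0$ with the following property. For every plant \eqref{eq:pde} with $\mu_1>0$, with Dirichlet or Neumann measurement \eqref{eq:y}, and for every $h>0$,
\[
\frac{c\,\kappa^{-3/2}}{\sqrt{HF(h)}}\le\Delta^*(h)\le\frac{C\kappa^{5}}{\sqrt{HF(h)}},\qquad \kappa=\min(N,1+Hh).
\]
\end{theorem}

\begin{proof}
Let $H=1$. The lower bound follows from Proposition~\ref{prop:suff} and $\Gamma\le C\kappa^3F(h)$.

Suppose that a controller is $(h,\Delta)$-stabilizing. It is then $(h',\Delta')$-stabilizing whenever $[h',h'+\Delta']\subset[h,h+\Delta]$. If $h'\ge3$, the function $\Phi$ of Lemma~\ref{lem}(iv) satisfies \eqref{eq:test} at the delay $h'$ with $G=\Phi'(h'-2)$. If moreover $\Delta'\le1$, Proposition~\ref{prop:nec} gives
\begin{equation}\label{eq:sub}
(\Delta')^2\,\Phi'(h'-2)<2^{16}.
\end{equation}
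When $\Delta\ge4$, take $(h',\Delta')=(h+\Delta-1,1)$ and use $\Phi'(t)\ge ct$. This shows that in all cases $\Delta\le C_2$, for an absolute constant $C_2\ge4$. If $h<3$, the upper bound follows because $F(h)\le2e^6$. If $h\ge3$, take $(h',\Delta')=(h,\Delta/C_2)$ in \eqref{eq:sub} and use $\Phi'(h-2)\ge c\kappa^{-10}F(h)$.
\end{proof}

\section{Case of linear controllers}\label{sec:lin}

\subsection{Control strategy}

The following design shows that the obstruction of the next subsection has the right order. Its ingredients are classical: the truncation of an unstable impulse response, as in dead-time compensation \citep{mirkin}, and the small-gain argument of \citet{kl}.

\begin{proposition}\label{prop:linsuff}
If $3\Delta F(h)<1$, there is a linear $(h,\Delta)$-stabilizing controller.
\end{proposition}

\begin{proof}
Consider the stable, strictly proper rational function
\[
R(s)=B(s)\sum_{n=1}^N\frac{\gamma_ne^{\mu_nh}}{s-\mu_n}=e^{hs}\Big\{1-B(s)-B(s)\int_0^hF(t)e^{-st}\,\mathrm{d}t\Big\}.
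\]
On the imaginary axis, $|B|=1$ and $|s(1-B(s))|\le\sum_n2\mu_n=F(0)$. Since $F$ is positive and increasing on $[0,h]$, an integration by parts gives $|s\int_0^hFe^{-st}\,\mathrm{d}t|\le2F(h)$ there. Thus $|sR(s)|\le3F(h)$ on this axis.

Let $\varrho$ be a Gevrey probability density supported in $[0,1]$. For $\varepsilon>0$, define a causal kernel $K$ by
\[
\mathcal{L}K(s)=\mathcal{L}\varrho(\varepsilon s)\,B(s)\Big\{\sum_{n=1}^N\frac{\gamma_ne^{\mu_nh}}{\mathcal{L}\varrho(\varepsilon\mu_n)\,(s-\mu_n)}+\frac{\alpha_\varepsilon\varepsilon}{s+\varepsilon}\Big\},
\]
where $\alpha_\varepsilon$ is chosen so that $\mathcal{L}K(0)=1$. Then $\mathcal{L}K(\mu_n)=e^{\mu_nh}$ whenever $\mu_n\ge0$. As $\varepsilon\to0$, the number $\alpha_\varepsilon$ stays bounded, so $|s\mathcal{L}K(s)|\le3F(h)+o(1)$ uniformly on the imaginary axis. The kernel $K$ is the convolution of a compactly supported Gevrey function with a sum of decaying exponentials. Hence $|\dot K(t)|+\|Z[K](t)\|_{H^2}\le Me^{-\delta_1t}$ for some $\delta_1>0$. Fix $\varepsilon$, and then $\delta\in(0,\min(\delta_0,\delta_1))$, so small that
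\begin{equation}\label{eq:sg}
\Delta e^{\delta(h+\Delta)}\sup_{\operatorname{Re}s=-\delta}|s\mathcal{L}K(s)|<1 .
\end{equation}
With $t_0=h+\Delta+1$, the controller is
\[
u=U[\eta],\qquad \eta=-K*\big\{(y-\eta(\cdot-h))\mathbf{1}_{[t_0,\infty)}\big\}.
\]

Let $w=(y-Y(\cdot-h))\mathbf{1}_{[t_0,\infty)}$. Since $K*f(\cdot-h)=f$ on $\R$, we have
\[
f+\eta=K*(r-w),\qquad r=f(\cdot-h)\mathbf{1}_{(-\infty,t_0)}-\zeta(\cdot-h)\mathbf{1}_{[t_0,\infty)}.
\]
Write $\|v\|_{2,\delta}=\|e^{\delta t}v\|_{L^2(\R)}$. By \eqref{eq:zeta}, the functions $r$ and $\dot\zeta\mathbf{1}_{[1,\infty)}$ have norm at most $M\|z_0\|_{L^2}$. From $|w(t)|\le\int_{t-h-\Delta}^{t-h}|\dot Y|$ and Young's inequality we get, for every $T$,
\[
\|w\mathbf{1}_{[0,T]}\|_{2,\delta}\le\Delta e^{\delta(h+\Delta)}\|\dot Y\mathbf{1}_{[1,T]}\|_{2,\delta},\qquad\text{where}\quad \dot Y=\dot\zeta+\dot K*(r-w).
\]
Causality and \eqref{eq:sg} then give $\|w\|_{2,\delta}\le M\|z_0\|_{L^2}$. The Cauchy-Schwarz inequality applied to $z=z_s+Z[K]*(r-w)$ proves \eqref{eq:stab}.
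\end{proof}

\subsection{An obstruction for linear controllers}

\begin{proposition}\label{prop:linnec}
Let $h\ge3$ and $\Delta\le1$, and assume that \eqref{eq:test} holds with $\Delta G\ge4$. Then no linear controller is $(h,\Delta)$-stabilizing.
\end{proposition}

\begin{proof}
Suppose that such a controller exists. We show that convex combinations of closed-loop trajectories reach a fixed nonzero state at arbitrarily late times.

\emph{Step 1: an auxiliary loop.} Write $\bar v(t)=\frac12\{v(t)+v(t-\Delta)\}$ and $\nabla v(t)=\frac12\{v(t)-v(t-\Delta)\}$. For $f\in\E_+$ and a locally bounded Borel function $w$, start the plant at $Z[f](0)$ and feed the controller with
\[
y=0\ \text{ on }[0,h+\Delta),\qquad y(t+h)=\bar Y(t)+w(t)\ \text{ for }t\ge\Delta .
\]
The state and the trace $Y[f,w]$ are linear in $(f,w)$. Let $T_k=\Delta+k$, $k\ge0$. On $[0,T_{k+1}]$ they depend only on $f$ and on the restriction of $w$ to $[\Delta,T_k)$.

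Put $t_k=T_{k+1}-h$, $\Phi_k=\Phi(\cdot-t_k)$ and $w_k=-\bar\Phi_k\mathbf{1}_{[\Delta,t_k)}$. For the pair $(\Phi_k,w_k)$, both $y$ and $u$ vanish on $[0,T_{k+1})$. Thus
\begin{equation}\label{eq:hidden}
Y[\Phi_k,w_k]=\Phi_k\ \text{ on }[0,T_{k+1}],
\end{equation}
and the state at time $T_k$ is the nonzero vector $Z[\Phi](h-1)$. By \eqref{eq:test},
\begin{equation}\label{eq:room}
\sum_{k\ge0}|w_k(t)|\le2\ \text{ for all }t,\qquad \nabla\Phi_k\ge\frac{\Delta G}2\ge2\ \text{ on }[T_k,T_{k+1}].
\end{equation}
Also, the numbers $r_k=\sum_{j\ge k}\|\Phi_j\|_0$ are finite.

\emph{Step 2: admissible pairs.} Call $(f,w)$, with $w$ defined on $[\Delta,T_k)$, \emph{$k$-admissible} if $\|f\|_0\le r_0$ and $|w|\le|\nabla Y[f,w]|$. In that case $y(t+h)$ lies between $Y(t-\Delta)$ and $Y(t)$. It therefore equals $Y(s(t))$, where $s(t)$ is the first point of $[t-\Delta,t]$ at which $Y$ takes this value. The function $s$ is Borel. So on $[0,T_{k+1}]$ the trajectory is a closed-loop trajectory, with $\tau=h+\Delta$ on $[0,h+\Delta)$ and $\tau(t+h)=t+h-s(t)$ afterwards.

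Let $\mathcal{R}_k$ be the convex hull of the $k$-admissible pairs. By \eqref{eq:stab} and linearity, every pair in $\mathcal{R}_k$ satisfies
\begin{equation}\label{eq:hull}
\|z(T_k)\|_{L^2}\le Me^{-\delta T_k}.
\end{equation}
For a Borel function $\vartheta:[T_k,T_{k+1})\to[-1,1]$, let $X_\vartheta$ be the map that extends a pair $(f,w)$ by setting $w=\vartheta\,\nabla Y[f,w]$ on $[T_k,T_{k+1})$. This map is linear and preserves admissibility. Hence $X_\vartheta\mathcal{R}_k\subset\mathcal{R}_{k+1}$.

\emph{Step 3: the convex hull stays large.} We claim that $\mathcal{R}_k$ contains
\[
\mathcal{S}_k=\Big\{(f,w):\ \|f\|_0\le r_k,\ \ |w|\le\sum_{j\ge k}|w_j|\ \text{ on }[\Delta,T_k)\Big\}.
\]
For $k=0$ this holds because $[\Delta,T_0)$ is empty. Assume it for $k$, and let $(f,w)\in\mathcal{S}_{k+1}$. The restrictions $\pi^\pm$ of $(f\pm\Phi_k,w\pm w_k)$ to $[\Delta,T_k)$ lie in $\mathcal{S}_k\subset\mathcal{R}_k$. By \eqref{eq:room}, the function $\vartheta=w/\nabla\Phi_k$ takes values in $[-1,1]$ on $[T_k,T_{k+1})$. The pair $\frac12(X_\vartheta\pi^++X_{-\vartheta}\pi^-)$ belongs to $\mathcal{R}_{k+1}$. Its first component is $f$, and its second component is $w$ before $T_k$. By \eqref{eq:hidden}, its second component on $[T_k,T_{k+1})$ is
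\[
\frac\vartheta2\big(\nabla Y[\pi^+]-\nabla Y[\pi^-]\big)=\vartheta\,\nabla\Phi_k=w .
\]
This proves the claim. In particular $(\Phi_k,w_k)\in\mathcal{R}_k$ for all $k$. Then \eqref{eq:hull} forces $Z[\Phi](h-1)=0$, a contradiction.
\end{proof}

\subsection{Main result}

\begin{theorem}\label{thm2}
There is an absolute constant $C>0$ such that, under the assumptions of Theorem~\ref{thm1},
\[
\frac1{3F(h)}\le\Dlin(h)\le\frac{C\kappa^{10}}{F(h)} .
\]
\end{theorem}

\begin{proof}
Let $H=1$. The lower bound is Proposition~\ref{prop:linsuff}. If a linear controller is $(h,\Delta)$-stabilizing, then $\Delta\le C_2$ by the proof of Theorem~\ref{thm1}. This settles the case $h<3$. For $h\ge3$, apply Proposition~\ref{prop:linnec} to $(h,\Delta/C_2)$ with $G=\Phi'(h-2)\ge c\kappa^{-10}F(h)$.
\end{proof}

\section{Examples}\label{sec:ex}

\emph{Long delays.} For a given plant, $\kappa\le N$ and $F(h)\sim\gamma_1e^{\mu_1h}$ with $\gamma_1>0$. The products $\Delta^*(h)e^{\mu_1h/2}$ and $\Dlin(h)e^{\mu_1h}$ therefore stay between two positive constants for all $h>0$. As $\Delta\to0$, the supremum of the nominal delays that can be compensated is
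\[
\frac2{\mu_1}\ln\frac1\Delta+O(1)\ \text{ for arbitrary controllers},\qquad \frac1{\mu_1}\ln\frac1\Delta+O(1)\ \text{ for linear controllers}.
\]
The example of \citet{lp} has $p=1$, $\tilde q=-5$, $\theta_1=\pi/5$ and $\theta_2=0$. Its only positive eigenvalue is $\mu_1=5-\omega^2\approx0.41$, where $\omega\approx2.142$ solves $\tan\omega=-\omega\tan(\pi/5)$. Here $\kappa=1$ and $F(h)=2\mu_1e^{\mu_1h}$. The two asymptotic slopes are about $11.2$ and $5.6$ time units of delay per decade of timing accuracy.

\emph{Short delays.} If $h\le1/H$, then $\kappa\le2$ and $2H\le F(h)\le2e^2H$. Hence
\[
\frac cH\le\Dlin(h)\le\Delta^*(h)\le\frac CH ,
\]
whatever the number of unstable modes. For $\tilde q=q-q_c$ with $q$ fixed and $q_c\to\infty$, Weyl's law gives $H\sim\frac{2}{3\pi}q_c^{3/2}\int_0^1p^{-1/2}$. The tolerable uncertainty is then of order $q_c^{-3/2}$, much less than the time constant $1/\mu_1\sim1/q_c$ of the fastest unstable mode.

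\emph{Arbitrary plants and delays.} Let $\Lambda=\ln(F(h)/H)$. Lemma~\ref{lem}(v) gives $\Lambda\ge\sqrt{Hh}$, so $\kappa\le1+\Lambda^2$. With absolute implied constants,
\[
\ln\frac1{H\Delta^*(h)}=\frac\Lambda2+O(\ln(2+\Lambda)),\qquad \ln\frac1{H\Dlin(h)}=\Lambda+O(\ln(2+\Lambda)).
\]

\section{Extension to finite-dimensional plants}\label{sec:ext}

The square-root law does not depend on the poles being real or simple, or on the absence of zeros. Consider $\dot x=Ax+\mathfrak{b}u$, $Y=\mathfrak{c}x$, with scalar input and output and with the measurement \eqref{eq:y}. The margins are defined as before, using the Euclidean norm of $x$.

\begin{theorem}\label{thm3}
Let $(A,\mathfrak{b},\mathfrak{c})$ be controllable and observable, and let $A$ have an eigenvalue with positive real part. There are $M_0,h_0>0$, depending only on the plant, such that for all $h\ge h_0$,
\[
M_0^{-1}\le\Delta^*(h)\,\|e^{Ah}\|^{1/2}\le M_0,\qquad M_0^{-1}\le\Dlin(h)\,\|e^{Ah}\|\le M_0 .
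\]
\end{theorem}

\begin{proof}
Here $M_0$ denotes constants that depend only on the plant. We scale time so that $\|A\|\le1/5$.

\emph{Upper bounds.} Let $A_+$ and $\mathfrak{c}_+$ be the restrictions of $A$ and $\mathfrak{c}$ to the spectral subspace of the open right half-plane, and let $\E_+$ be the space of free responses from that subspace. Put $\lambda=\mathfrak{c}_+A_+e^{A_+h}$. The pair $(\mathfrak{c}_+A_+,A_+)$ is observable, and its observability matrix multiplied by $e^{A_+h}$ has the rows $\lambda A_+^j$. Hence $\|e^{A_+h}\|\le M_0\|\lambda\|$. The other modes grow at most polynomially, so $\|e^{Ah}\|\le M_0\|\lambda\|$.

Choose a unit vector $x$ in the subspace with $\lambda x=\|\lambda\|$, and set $\Phi(t)=\varepsilon\mathfrak{c}e^{At}x$. The first part of \eqref{eq:test} holds for some $\varepsilon>0$ independent of $x$. For $0\le s\le2$ we have $\|e^{-As}-I\|\le1/2$, so
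\[
\Phi'(h-s)=\varepsilon\lambda e^{-As}x\ge\varepsilon\|\lambda\|/2=:G .
\]
The proofs of Propositions~\ref{prop:nec} and~\ref{prop:linnec} apply with $Z[f](t)$ read as the state at time $t$ of the free response $f$. For large $h$ they exclude $\Delta=1$, and hence all larger widths. They then give both upper bounds.

\emph{Lower bound on $\Delta^*$.} Let $\E$ now be the space of all free responses, so that $\zeta=0$, and redefine $\|g\|_T=\max_{[T-1,T]}|g|$. By observability, this norm is equivalent to the norm of the state of $g$ at time $T$. In particular $\|g'\|_T\le M_0\|g\|_T$, so \eqref{eq:sampling} holds with $\ell=1/L$ for a large integer $L$ independent of $h$.

We replace \eqref{eq:control} by the sum of two smooth inputs supported in the middle half of $I_k$. The first steers the forced state from that of $-\hat f_{k-1}$ to that of $-\hat f_k$. By controllability, it can be taken to be a fixed linear function of the state of $\hat f_k-\hat f_{k-1}$ at time $k\ell$. The second is $5\Gamma(\rho_{k-1}+\rho_k)$ times a translate of a fixed nonzero input that steers $0$ to $0$. The output $d$ of this fixed input is nonzero, because the transfer function is nonzero, and we scale the input so that $\max d=1$.

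Apart from the contribution of the second input, the state and the output on $I_k$ are linear in the states of $g_{k-1}$ and $g_k$ at time $k\ell$. Their $C^2$ norms are thus at most $\Gamma(\|g_{k-1}\|_{T_{k-1}}+\|g_k\|_{T_k})$ with $\Gamma=M_0\|e^{Ah}\|$, where $g_k$ and $T_k$ are as in the proof of Proposition~\ref{prop:suff}. This bound replaces \eqref{eq:extrap} and Lemma~\ref{lem}(i) in that proof. Its three steps then give stability whenever $\Delta^2\Gamma$ is less than a constant depending only on the plant.

\emph{Lower bound on $\Dlin$.} Fix gains $K_0,L_0$ such that $A+\mathfrak{b}K_0$ and $A-L_0\mathfrak{c}$ are Hurwitz. Use the classical observer and predictor, started from zero:
\[
\dot{\hat x}=A\hat x+\mathfrak{b}u(t-h)+L_0(y-\mathfrak{c}\hat x),\qquad u=K_0\Big\{e^{Ah}\hat x+\int_{t-h}^te^{A(t-s)}\mathfrak{b}u(s)\,\mathrm{d}s\Big\}.
\]
With $\tilde x=x(\cdot-h)-\hat x$ and $w=y-Y(\cdot-h)$, we have for $t\ge h$
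\[
\dot{\tilde x}=(A-L_0\mathfrak{c})\tilde x-L_0w,\qquad \dot x=(A+\mathfrak{b}K_0)x-\mathfrak{b}K_0e^{Ah}\tilde x .
\]
This system is exponentially stable, and its $L^2$ gain from $w$ to $\dot Y$ is at most $M_0\|e^{Ah}\|$. The small-gain argument in the proof of Proposition~\ref{prop:linsuff} applies as soon as $\Delta M_0\|e^{Ah}\|<1$.
\end{proof}

\section{Conclusion}\label{sec:concl}

An unstable reaction-diffusion PDE can be stabilized through a long and possibly discontinuous measurement delay if and only if, up to a constant factor depending on the plant, this delay is known to within $e^{-\mu_1h/2}$. Linear controllers need the accuracy $e^{-\mu_1h}$. The gain comes from using the input to shape the output, so that the quantity being read is insensitive to timing errors at first order.

The results concern stabilizability with an exact model. The constants have not been optimized, and the controllers may have a small decay rate and a large overshoot. Our upper and lower bounds differ by powers of $\kappa$. The exact order of $\Delta^*(h)$ when both $N$ and $Hh$ are large is therefore left open.

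\appendix

\section{Technical lemma}

The inequality of \citet{newman} states that
\[
\sup_{0<x\le1}|xv'(x)|\le11\Big(\sum_j\lambda_j\Big)\max_{0\le x\le1}|v(x)|
\]
for every real linear combination $v$ of finitely many powers $x^{\lambda_j}$ with distinct exponents $\lambda_j\ge0$. The contour estimate \eqref{eq:circle} below also comes from that paper.

\begin{lemma}\label{lem}
Let $H=1$ and $\ell=1/50$.
\begin{itemize}
\item[(i)] For all $g\in\E$ and $T\in\R$, we have $\|g'\|_T\le11\|g\|_T$.
\item[(ii)] There is an integer $L$, depending on the plant, for which \eqref{eq:sampling} holds.
\item[(iii)] There is $\Gamma\in[1,C\kappa^3F(h)]$ for which \eqref{eq:extrap} holds.
\item[(iv)] There is $\Phi\in\E_+$, independent of $h$, such that $|\Phi(t)|\le(1+|t|)^{-5}$ for $t\le0$. On $[0,\infty)$, the function $\Phi'$ is increasing and $\Phi'(t)\ge ct$. For $h\ge2$, we have $\Phi'(h-2)\ge c\kappa^{-10}F(h)$.
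\item[(v)] On $[0,\infty)$, the function $F$ is increasing and $2\cosh\sqrt t\le F(t)\le2e^{2t}$.
\end{itemize}
\end{lemma}

\begin{proof}
Item (i) is Newman's inequality with $x=e^{t-T}$. For (ii), translation invariance lets us take $k=0$. By Dini's theorem on the unit sphere of $\E$, there is $L$ such that $\max_{[-L\ell,0]}|g|\ge\frac34\|g\|_0$ for all $g\in\E$. If $\min_{I_j}|g|\le a$ for $-L\le j<0$, then (i) gives $\frac34\|g\|_0\le a+\frac{11}{50}\|g\|_0$. Hence $\|g\|_0\le2a$.

For the other items, expand $1/B(s)=\sum_{i\ge0}b_is^{-i}$ at infinity and set $b_i=0$ for $i<0$. We have $b_0=1$, $b_1=2$ and, for $i\ge0$,
\begin{equation}\label{eq:b}
b_i\ge2^i/i!,\qquad \mu_1b_i\le b_{i+1}\le2b_i .
\end{equation}
The first two inequalities hold because $\ln(1/B(s))-2/s$ and $(1-\mu_1/s)/B(s)$ have nonnegative coefficients. For the last one, each factor of $1/B$ has coefficients $1,2\mu_n,2\mu_n^2,\dots$, whose successive ratios are at most $2\mu_n$. Such bounds on ratios add up when positive sequences are convolved.

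For any integer $j$, let $F_j(t)=\sum_{i\ge0}b_{i+j+1}t^i/i!$. Then $F_0=F$ and $F_j'=F_{j+1}$. For $t\ge0$,
\begin{equation}\label{eq:Fj}
F_{j+1}(t)\le2F_j(t)\quad(j\ge0),\qquad F_j(t)\le C\min(N,1+t)\,F_{j+1}(t)\quad(-3\le j\le9).
\end{equation}
The first inequality follows from \eqref{eq:b}. For the second, \eqref{eq:b} gives $F_{j+1}\ge\mu_1F_j\ge F_j/N$, and also $F_j(t)\le b_{j+1}+tF_{j+1}(t)\le(C+t)F_{j+1}(t)$. Item (v) follows from $0\le F'\le2F$ and $b_{i+1}/i!\ge2/(2i)!$.

On the circle $|s-1|=1$ we have $\operatorname{Re}s=|s|^2/2$, that is, $\operatorname{Re}(1/s)=1/2$ for $s\ne0$. Since $x\mapsto\ln\frac{1+x}{1-x}$ is superadditive,
\begin{equation}\label{eq:circle}
\frac1{|B(s)|}\le\prod_{n=1}^N\frac{1+\mu_n/2}{1-\mu_n/2}\le3,\qquad |s-1|=1 .
\end{equation}
This circle encloses $\mu_1,\dots,\mu_N$. Hence, for $t\le0$,
\[
|F_9(t)|=\Big|\frac1{2\pi i}\oint\frac{s^9e^{st}}{B(s)}\,\mathrm{d}s\Big|\le\frac3{2\pi}\oint|s|^9e^{-|t||s|^2/2}\,|\mathrm{d}s|\le C_3(1+|t|)^{-5}
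\]
with $C_3$ absolute. Take $\Phi=F_9/C_3$. For $t\ge0$, the function $F_{10}$ is increasing and $F_{10}(t)\ge b_{12}t$. By \eqref{eq:Fj}, $F_{10}(h-2)\ge e^{-4}F_{10}(h)\ge c\kappa^{-10}F(h)$. This proves (iv).

For (iii), let $S(s)=B(s)s^2/(s+1)^2$. It is the Laplace transform of a measure $\omega$ on $[0,\infty)$, made of a unit mass at $0$ and the density $\frac1{2\pi i}\oint_{|s+1|=1}e^{st}S(s)\,\mathrm{d}s$. On this circle $\operatorname{Re}s=-|s|^2/2$, and $|S(s)|\le3|s|^2$ by \eqref{eq:circle} and the identity $B(-s)=1/B(s)$. Integration in $t$ shows that $\omega$ has total variation at most $7$.

The function $1/S=(1+1/s)^2/B$ is the transform of a positive measure. Let $\omega_r$ be the restriction of that measure to $[0,r]$, with $r=h+1$. Its mass is $(F_{-1}+2F_{-2}+F_{-3})(r)\ge1$. Define $\Gamma$ as $7$ times this mass. By \eqref{eq:Fj}, $\Gamma\le C\kappa^3F(h)$.

On $[0,r]$, the measure $\omega*\omega_r$ coincides with the unit mass at $0$. Its transform vanishes at $0,\mu_1,\dots,\mu_N$, so convolution with it annihilates $\E$. Therefore
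\[
g(t)=-\int_{(r,\infty)}g(t-s)\,(\omega*\omega_r)(\mathrm{d}s),\qquad g\in\E .
\]
This gives $|g(t)|\le\Gamma\|g\|_{t-r}$, which is \eqref{eq:extrap}.
\end{proof}

\end{document}
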